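# HOW MANY CODECS, AND WHICH ONES: A ZADOR LAW FOR DICTIONARIES ON ARBITRARY FRONTIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dictionary keeps $k$ operating points of a frontier $F\subset\mathbb R^d$ and serves each external request by the nearest of them. We determine how much squared distance the best dictionary loses against the whole frontier, and where its atoms lie. For requests with a bounded density, $k^{2/(d-1)}$ times this loss converges to a curvature functional of $F$. When the limit is positive, the same functional gives the distribution of the atoms. No smoothness or convexity is assumed. The law holds for every Pareto frontier, and more generally for every compact set of box dimension below $d-\frac{2}{d+1}$. This threshold, which is $4/3$ in the plane, is sharp. For unrestricted request distributions on Pareto frontiers, the worst-case loss has exact order $k^{-2/(d-1)}(\log k)^{1/(d-1)}$, attained by one scan through the requests. In the rate–distortion plane this is $(\log k)/k^2$, where earlier general guarantees give $1/k$.

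## 1 INTRODUCTION

Sweeping the rate parameter of a codec produces a frontier of operating points, of which a deployment can store only a few. The authors of [1] ask how many should be stored, and which. They treat a request as a point of the rate–distortion plane, charge the squared distance to the nearest stored atom, and optimize a surrogate of this cost. Their certificate compares the output with the best feasible dictionary of the same size. It leaves open how good that dictionary is and what it looks like.

If the requests lay on the frontier, Zador's theorem would answer both questions. But a request at distance $r$ from the frontier can lose about $rt$ when its atom moves by $t$, so a net of $k$ atoms on a curve guarantees only $1/k$. On a smooth curve the first-order term cancels. A Pareto frontier of independently trained models need not be smooth or convex, and it may have corners at every scale. We show that the quadratic rate survives all of this, apart from a logarithm that appears only for concentrated request distributions.

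**The idea: each request supplies two supporting hyperplanes.** Lift the frontier to a paraboloid. A request defines a hyperplane that supports the lifted set at the request's nearest atom. That atom, viewed as a request, defines a second one. The lifted set is therefore thin in two directions near the atom, and a packing argument in $\mathbb R^{d+1}$ behaves like one in dimension $d-1$. The resulting bound is strong enough to make the irregular part of the frontier negligible. On the rest, the loss is locally a quadratic form.

**Contributions.**

1. **An exact asymptotic law.** We find the limit of the rescaled excess loss and the limiting density of optimal atoms (Theorem 1).
2. **Its range of validity.** For bounded densities, the law holds below box dimension $d-\frac2{d+1}$, and the rate can fail at that dimension (Theorem 2).
3. **The distribution-free rate.** We give matching upper and lower bounds for Pareto frontiers in every dimension, independent of the number of candidates (Theorems 3 and 4).
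4. **A guarantee from samples.** Selecting $k$ atoms from $N$ sampled requests adds $O(k/N)$ to the distribution-free bound (Corollary 2).

**Related Work.** The problem, and the terms *anchor* and *residual*, come from [1]. Its certificate is at least of order $1/k$ whenever the mean residual is positive [1, Proposition 5]. Exact algorithms are known when the requests are themselves the points of a planar Pareto front [2].

Zador's theorem [3, 4, 5] treats unconstrained centers. It has been extended to locally quadratic distortions [6] and to rectifiable measures [7]. Quantization with centers confined to a set was studied by Pandey and Roychowdhury [8], who solve examples on segments and circles. The closest general result is due to Qian [9]. For an $m$-dimensional constraint it gives excess $O(k^{-1/m})$, and a lower bound of order $k^{-2/m}$ under growth and mass conditions, with matching rates in particular examples. Lifting and applying the Bronshtein–Ivanov theorem [10] gives $O(k^{-2/d})$. For planar curves both upper bounds are $1/k$. We know of no earlier Zador formula for general constraints.

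Our packing argument adapts the pairing of primal and dual regions used in polytope approximation [11, 12]. Lemma 1 is a version of the volume-sensitive packing bound of [12]. The second-order structure of arbitrary closed sets is known [13, 14, 15]. Section C.3 follows the classical step-function proof of Zador's theorem [4, 5], in a Lagrangian form in the spirit of [16].

## 2 FRONTIERS, REQUESTS AND THE EXCESS LOSS

Fix $d\ge2$ and put
$$m=d-1,\qquad \gamma=\frac{m}{m+2}.$$
Let $B$ be the closed unit ball. A *frontier* is any nonempty compact set $F\subset B$. It is *Pareto* if no two distinct points of it are ordered coordinatewise. A *dictionary* is a nonempty finite set $S\subset F$.

A request $q\in B$ has *residual* $r(q)=\operatorname{dist}(q,F)$. Its *anchor* is its lexicographically first nearest point in $F$. Define the regret by
$$e(q,p)=|q-p|^2-r(q)^2,\qquad e(q,S)=\min_{p\in S}e(q,p).$$
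For a request distribution $\mu$, the excess loss is
$$E(\mu,S)=\int e(q,S)\,d\mu(q),\qquad E_k=\inf_{|S|\le k}E(\mu,S).$$
After rescaling, and with $F$ the set of deployable atoms, $E(\mu,S)$ is the excess selection loss of [1]. We do not impose the spacing constraints used there.

Let $\mathcal N(Z,t)$ be the least number of balls of radius $t$ that cover $Z$, and put $a_Z(t)=t^m\mathcal N(Z,t)$. A *scale* is a number $s\in\{2,1,\frac12,\dots\}$. A request has scale $s$ if $s/2<r(q)\le s$. Constants in $\lesssim$ depend only on $d$ unless stated otherwise.

The difference of two points of a Pareto frontier has coordinates of both signs. Writing it as $t(1,\dots,1)+v$ with $v\perp(1,\dots,1)$ gives $|t|\le|v|$. A Pareto frontier is thus a Lipschitz graph, and
$$a_F(t)\lesssim1\qquad(0<t\le2).\tag{1}$$

## 3 THE ASYMPTOTIC LAW: SIZE AND PLACEMENT

**Definition 1 (Visible part).** The *visible part* $F^{\rm vis}$ consists of the points of $F$ that are nearest to some point outside $F$.

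Up to a set of zero Hausdorff measure $\mathcal H^m$, the visible part is a countable disjoint union of compact subsets of $C^2$ hypersurfaces (Lemma 2). Almost every visible point $p$ therefore has a unit normal $n(p)$ and a shape operator $\mathrm{II}_p$. We choose the sign so that $n(p)\cdot(p'-p)=\frac12\langle \mathrm{II}_pv,v\rangle+o(|v|^2)$ on the hypersurface, where $v$ is the tangential part of $p'-p$. Let
$$R_p=\{r\in\mathbb R:\ p\text{ is a nearest point of }F\text{ to }p+rn(p)\}.$$
This is an interval containing $0$.

**Definition 2 (Local constant).** Suppose $\mu$ has density $\rho$. Let $\pi_p$ be the image of the measure
$$\rho\big(p+rn(p)\big)\det(I-r\,\mathrm{II}_p)\,dr\quad\text{on }R_p$$
under $r\mapsto I-r\,\mathrm{II}_p$. For almost every $p$, this is a finite measure on a bounded set of positive definite quadratic forms on the tangent space (Section C.4). For any such measure $\pi$, put
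$$Q(\pi)=\inf_{\substack{S\subset\mathbb R^m\\ 0<|S|<\infty}}|S|^{2/m}\int_{[0,1]^m}\int\min_{a\in S}A(x-a)\,\pi(dA)\,dx .$$
The value does not depend on the choice of orthonormal coordinates (Lemma 5).

**Theorem 1 (Zador law for dictionaries).** *Let $F$ be any frontier, let $\mu$ have a density, and put*
$$\mathcal I=\int_{F^{\rm vis}}Q(\pi_p)^\gamma\,d\mathcal H^m(p).$$
*Then $\liminf_k k^{2/m}E_k\ge\mathcal I^{1/\gamma}$. Suppose also that*
$$\Psi(\mu):=\sum_{\text{scales }s}\mu\{r(q)\le s\}^\gamma\,a_F(s)^{1-\gamma}<\infty.\tag{2}$$

*(i) The integral $\mathcal I$ is finite, and $\displaystyle\lim_{k\to\infty}k^{2/m}E_k=\mathcal I^{1/\gamma}$.*

*(ii) If $\mathcal I>0$, $|S_k|\le k$ and $E(\mu,S_k)/E_k\to1$, then the counting measure of $S_k$, divided by $k$, converges weakly to $\mathcal I^{-1}Q(\pi_p)^\gamma\,d\mathcal H^m(p)$.*

By (1) and Hölder's inequality, condition (2) holds for every Pareto frontier and every density in $L^t$ with $t>1$. In the plane the forms are scalars, so $Q(\pi)=\frac1{12}\int A\,d\pi$ and the law is explicit.

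**Corollary 1 (The rate–distortion plane).** *Let $F\subset\mathbb R^2$ be a Pareto frontier and let $\rho$ be bounded. Write $\kappa(p)$ for the curvature $\mathrm{II}_p$, and put*
$$W(p)=\int_{R_p}\rho\big(p+rn(p)\big)\big(1-r\kappa(p)\big)^2\,dr.$$
*Then*
$$\lim_{k\to\infty}k^2E_k=\frac1{12}\Big(\int_{F^{\rm vis}}W^{1/3}\,d\mathcal H^1\Big)^3 .$$
*If the limit is positive, optimal atoms have limiting density proportional to $W^{1/3}$.*

**Theorem 2 (Critical dimension).** *Condition (2) holds whenever $\rho$ is bounded and $F$ has upper box dimension less than $d-\frac2{d+1}$. There is a frontier of box dimension exactly $d-\frac2{d+1}$ for which uniform requests on $B$ give $k^{2/m}E_k\to\infty$.*

Both theorems are proved in Appendix C. They rest on the non-asymptotic bound of the next section, which is also the relevant statement for finite frontiers.

## 4 FAR-FIRST SELECTION AND THE DISTRIBUTION-FREE RATE

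> **Algorithm 1** Far-first selection
>
> **Require:** frontier $F$, a finite list of requests, tolerance $\varepsilon$
>
> 1. Sort the requests by decreasing residual, breaking ties at random.
> 2. Set $S\leftarrow\varnothing$, with $e(q,\varnothing)=\infty$.
> 3. For each request $q$ in order: if $e(q,S)>\varepsilon$, add the anchor of $q$ to $S$.
> 4. Return $S$.

With $M$ candidates and $N$ requests, the running time is $O(N(M+\log N))$. Every listed request ends with regret at most $\varepsilon$. What needs proof is that $S$ is small.

**Theorem 3 (Size of the dictionary).** *Let $\varepsilon=200\sqrt d\,\delta^2$. Let $X\subset B$ be a nonempty set of requests with anchors in $Z\subset F$. Let $\mathcal S$ be the set of scales of those requests in $X$ whose residual exceeds $\delta$. If $X$ is finite, Algorithm 1 returns a dictionary with*
$$|S|\lesssim\delta^{-m}\Big[a_Z(\delta)+\Big(a_Z(\delta)\sum_{s\in\mathcal S}a_Z(s)\Big)^{1/2}\Big].\tag{3}$$
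*For arbitrary $X$, some dictionary satisfying (3) has regret at most $2\varepsilon$ on all of $X$.*

**Theorem 4 (Minimax rate).** *For all $k\ge k_0(d)$:*

*(i) Every Pareto frontier has a dictionary of at most $k$ atoms with $e(q,S)\lesssim k^{-2/m}(\log k)^{1/m}$ for every $q\in B$.*

*(ii) Some finite Pareto frontier and request distribution have $E_k\gtrsim k^{-2/m}(\log k)^{1/m}$.*

Part (i) follows from (1) and (3), since $\mathcal S$ contains $O(\log(1/\delta))$ scales. Theorem 3 is proved in Appendix A, and part (ii) in Appendix B.

**Corollary 2 (Selection from a sample).** *Let $F$ be Pareto and $0<\varepsilon\le\frac12$. On $N$ independent requests from any $\mu$, Algorithm 1 returns at most $k=O\big(\varepsilon^{-m/2}\sqrt{\log(1/\varepsilon)}\big)$ atoms, and*
$$\mathbb E\,E(\mu,S)\le\varepsilon+\frac{4k}{N+1}.$$

*Proof.* We use the standard leave-one-out argument. Run the algorithm on $N+1$ requests. At most $k$ of them add an atom, so by exchangeability the last one drawn does so with probability at most $k/(N+1)$. Otherwise its removal leaves the output unchanged, and its regret is at most $\varepsilon$. Regret never exceeds $4$. □

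## 5 EXAMPLES

All three examples are planar, with bounded request density.

**A segment.** Here $W$ is the density of the anchors in the interior of the segment, and we recover the scalar cube-root rule. Requests anchored at the two endpoints contribute nothing to the limit.

**A circle.** For a centered circle of radius $a$ and rotation-invariant requests, the limit of $k^2E_k$ is $\pi^2a\,\mathbb E|q|/3$. This agrees with direct calculation for equally spaced atoms. Replacing each request by its anchor would give $\pi^2a^2/3$, so the anchor distribution alone does not determine the loss.

**The Koch curve.** Its dimension is $\log4/\log3<4/3$, and it meets every $C^2$ curve in a set of length zero. Hence $E_k=o(k^{-2})$. Against diffuse requests it needs asymptotically fewer atoms than a segment.

## 6 CONCLUSION

On any rate–distortion frontier, excess loss $\varepsilon$ can be reached with $O\big(\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)}\big)$ codecs, and some frontiers need that many. For a bounded request density the logarithm disappears, and Corollary 1 gives the leading constant and the placement. In higher dimensions $Q$ is defined by a minimization, as Zador's constant is, and we do not evaluate it. Spacing constraints and other powers of the distance are not treated here.

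### AI use statement

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A THE SIZE OF THE FAR-FIRST DICTIONARY

We use the existence of self-concordant barriers [17, Chapter 2]. Every bounded open convex set $\Omega\subset\mathbb R^{d+1}$ carries a $C^3$ function $\phi$ with positive definite Hessian and the following properties, where $\|v\|_z^2=v^\top\nabla^2\phi(z)v$.

- If $t=\|v\|_z<1$, then $z+v\in\Omega$ and $(1-t)\|\cdot\|_z\le\|\cdot\|_{z+v}\le(1-t)^{-1}\|\cdot\|_z$.
- For $z,z'\in\Omega$, we have $\nabla\phi(z)\cdot(z'-z)\le\vartheta$, with $\vartheta$ depending only on $d$.

**Lemma 1 (Dual packing).** *Let $K\subset\mathbb R^{d+1}$ be compact and convex, with closed $\eta$-neighborhood $K_\eta$. There are origin-centered ellipsoids $\mathcal E_P$, $P\in K$, such that $P+\mathcal E_P\subset K_\eta$ and the following holds. If $P_i\in K$ satisfy $P_i-P_j\notin\mathcal E_{P_j}$ for all $i<j$, then*
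$$\sum_i\frac1{\operatorname{vol}\mathcal E_{P_i}}\lesssim\eta^{-(d+1)}.$$

*Proof.* Take $\Omega=\operatorname{int}K_\eta$ and $\mathcal E_P=\{v:\|v\|_P\le1\}$. The sets $P_i+\frac14\mathcal E_{P_i}$ are disjoint, because a common point would give $\|P_i-P_j\|_{P_j}\le\frac14+(\frac43)^2\frac14<1$.

Let $z\in P+\frac14\mathcal E_P$. By convexity, $\Omega$ contains the open ball of radius $3\eta/4$ about $z$. Hence $|\nabla\phi(z)|\le4\vartheta/(3\eta)$. Also $\det\nabla^2\phi(z)\gtrsim(\operatorname{vol}\mathcal E_P)^{-2}$. The injective map $\nabla\phi$ therefore sends our disjoint sets to disjoint sets of volume $\gtrsim1/\operatorname{vol}\mathcal E_{P_i}$ inside a ball of radius $O(1/\eta)$. □

*Proof of Theorem 3.* First let $X$ be finite. Let $q_1,q_2,\dots$ be the requests that add an atom, in scan order. Write $q_j=p_j+r_jn_j$, with anchor $p_j$, residual $r_j$ and $|n_j|=1$. Then
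$$e(q_j,p)=|p-p_j|^2-2r_j\,n_j\cdot(p-p_j)\ge0\qquad(p\in F),\tag{4}$$
$$e(q_j,p_i)>\varepsilon\quad\text{and}\quad r_i\ge r_j\qquad(i<j).\tag{5}$$
The anchors with $r_j\le\delta$ are more than $2\delta$ apart, so there are at most $\mathcal N(Z,\delta)$ of them. From now on consider only indices with $r_j>\delta$. Let $s_j$ be the scale of $q_j$, and put $\eta_j=\delta^2/s_j\le\delta$. Choose a signed coordinate vector $u_j$ with $n_j\cdot u_j\ge1/\sqrt d$.

*Step 1: reciprocal areas.* For each scale $s$, split the indices of that scale into at most $\mathcal N(Z,s)$ groups, each with anchors in one ball of radius $s$. Fix a group, move the center of its ball to the origin, and put $\eta=\delta^2/s$. Lift the anchors to $P_i=(p_i,|p_i|^2/s)$. Let $K$ be their convex hull, and take $\mathcal E_i=\mathcal E_{P_i}$ from Lemma 1.

Define affine functions on $\mathbb R^d\times\mathbb R$ by
$$g_i(z,y)=y-\frac{2p_i\cdot z-|p_i|^2}{s},\qquad \ell_i(z,y)=g_i(z,y)-\frac{2r_i}{s}\,n_i\cdot(z-p_i).$$
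Their values at $P_l$ are $|p_l-p_i|^2/s$ and $e(q_i,p_l)/s$. Both are nonnegative on $K$ and vanish at $P_i$. Their gradients have norm at most $3$ and $5$ respectively. Since $P_i+\mathcal E_i\subset K_\eta$ is symmetric about $P_i$, and $2r_i>s$,
$$|g_i|\le5\eta,\qquad|\ell_i|\le5\eta,\qquad|n_i\cdot(z-p_i)|\le10\eta\qquad\text{on }P_i+\mathcal E_i.\tag{6}$$
For $i<j$ in the group, (5) gives $\ell_j(P_i)>5\eta$. Thus $P_i-P_j\notin\mathcal E_j$, and Lemma 1 applies.

Let $C_i\subset\mathbb R^d$ be the projection of $\mathcal E_i$. Let $\sigma_i$ be the $m$-volume of the orthogonal projection of $C_i$ along $u_i$. By (6) and Fubini's theorem, $\operatorname{vol}\mathcal E_i\lesssim\eta^2\sigma_i$. So the sum of $1/\sigma_i$ over the group is $O(\eta^{-m})$. Summing over groups,
$$\sum_i\frac1{\sigma_i}\lesssim\delta^{-2m}\sum_{s\in\mathcal S}a_Z(s).\tag{7}$$

*Step 2: comparison across groups.* Each point of $P_i+\mathcal E_i$ is within $\eta_i$ of a convex combination $\sum_l\lambda_lP_l$, at which $g_i\le8\eta_i$. Consequently each $z\in p_i+C_i$ has the form
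$$z=\sum_l\lambda_lp_l+b,\qquad|b|\le\eta_i,\qquad\sum_l\lambda_l|p_l-p_i|^2\le8\delta^2.$$
In particular, $|z-p_i|\le4\delta$. Let $j$ be any index, in any group, with $|p_j-p_i|\le2\delta$. Then $\sum_l\lambda_l|p_l-p_j|^2\le24\delta^2$. Averaging (4) over the $p_l$ gives
$$n_j\cdot(z-p_j)\le24\eta_j+\eta_i\qquad(z\in p_i+C_i).\tag{8}$$

*Step 3: areas.* Suppose $i<j$, $u_i=u_j=u$ and $|p_i-p_j|\le2\delta$. We claim that $p_i+\frac12C_i$ and $p_j+\frac12C_j$ have disjoint projections along $u$.

Otherwise there are $z_i=p_i+v/2$ with $v\in C_i$, and $z_j\in p_j+\frac12C_j$, such that $z_j=z_i+\tau u$. The scan order gives $\eta_i\le\eta_j$. By (8) with the indices exchanged, $n_i\cdot(z_j-p_i)\le25\eta_j$. By (6), $n_i\cdot(z_i-p_i)\ge-5\eta_j$. Hence $\tau\le30\sqrt d\,\eta_j$. Using (6) for $z_j$, and $0<n_j\cdot u\le1$, we get
$$n_j\cdot(z_i-p_j)\ge-(5+30\sqrt d)\eta_j .$$
Now write $p_i=2z_i-(p_i+v)$ and apply (8) to $p_i+v$. This yields $n_j\cdot(p_i-p_j)\ge-95\sqrt d\,\eta_j$. By (4), $e(q_j,p_i)\le(4+190\sqrt d)\delta^2\le\varepsilon$, contrary to (5). The claim follows.

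Cover $Z$ by $\mathcal N(Z,\delta)$ balls of radius $\delta$. For each ball and each of the $2d$ choices of $u$, these projections are disjoint and lie in a disc of radius $3\delta$. Therefore
$$\sum_i\sigma_i\lesssim a_Z(\delta).\tag{9}$$
By Cauchy–Schwarz, the number of indices is at most $(\sum\sigma_i)^{1/2}(\sum1/\sigma_i)^{1/2}$. With (7) and (9), this proves (3).

Finally, $e(q,p)=\max_{p'\in F}(|q-p|^2-|q-p'|^2)$ is $4$-Lipschitz in $q$. For arbitrary $X$, run the algorithm on a finite $\varepsilon/4$-net contained in $X$. □

## B A FRONTIER THAT NEEDS THE LOGARITHM

We place small curved caps at $T$ slightly different heights. Requests at each of $T$ distances are served by their own family of caps.

*Proof of Theorem 4(ii).* For small $\varepsilon$ and $1\le l\le T$, put
$$T=\big\lfloor\tfrac1{15}\log_2(1/\varepsilon)\big\rfloor,\quad \beta=T^{-1/m},\quad H=\varepsilon^{2/3},\quad \lambda_l=2^{-l}\varepsilon^{1/3},\quad b_l=2\lambda_l^2/H.$$
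Then $\lambda_l\ge\varepsilon^{2/5}$ and $b_l\le\frac12$.

*Centers.* For $l=1,\dots,T$ in turn, choose $\lfloor c_0\lambda_l^{-m}\rfloor$ centers of level $l$ in the centered ball of radius $\frac14$ in $\mathbb R^m$. Require each new center $c$ to satisfy
$$|c-c'|\ge\beta\lambda_{l'}+3(l-l'+1)\lambda_l\tag{10}$$
for every earlier center $c'$, where $l'\le l$ is the level of $c'$. The excluded volume is at most a constant times
$$c_0\sum_{l'\le l}\Big(\beta^m+\big((l-l'+1)2^{-(l-l')}\big)^m\Big)\lesssim c_0 .$$
So the choice is possible for a small constant $c_0=c_0(d)$.

*Atoms and requests.* For each center $c$ of level $l$, and each $\xi\in\sqrt{2\varepsilon/\beta}\,\mathbb Z^m$ with $|\xi|\le\lambda_l$, create
$$p_{c,\xi}=\Big(c+\beta\xi,\ -lH-\frac{\beta(1-\beta)|\xi|^2}{2b_l}\Big),\qquad q_{c,\xi}=(c+\xi,\ b_l).$$
All these points lie in $B$. The number of pairs is
$$M\asymp T(\beta/\varepsilon)^{m/2}=\sqrt T\,\varepsilon^{-m/2}.$$

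*Each request needs its own atom.* Every atom $(x,y)$ has $y^2\le(T+1)^2H^2\le\varepsilon$. Its squared distance to $q_{c,\xi}$ is
$$b_l^2+2b_llH+y^2+\Gamma,\qquad\text{where}\quad\Gamma=|x-c-\xi|^2-2b_l(y+lH).$$
There are three cases.

- For $p_{c,\xi'}$, we have $\Gamma=\beta|\xi'-\xi|^2+(1-\beta)|\xi|^2$. This is at most $\lambda_l^2$ when $\xi'=\xi$, and exceeds its value there by at least $2\varepsilon$ when $\xi'\ne\xi$.
- For an atom of level greater than $l$, we have $\Gamma\ge2b_lH=4\lambda_l^2$.
- For an atom with a different center of level $l-j$, $j\ge0$, (10) gives $\Gamma\ge((3j+2)^2-4j)\lambda_l^2\ge4\lambda_l^2$.

Since $3\lambda_l^2\ge2\varepsilon$, every atom other than $p_{c,\xi}$ has regret at least $\varepsilon$ at $q_{c,\xi}$. For uniform $\mu$ on the requests, $E_k\ge\varepsilon/2$ whenever $k\le M/2$. This holds when $\varepsilon$ is a small constant times $k^{-2/m}(\log k)^{1/m}$.

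*The Pareto property.* Distinct atoms are at least $\sqrt{2\varepsilon\beta}$ apart horizontally. Their heights differ by at most $(T+1)H=o(\sqrt{\varepsilon\beta})$. Rotate the vertical axis to $u=(1,\dots,1)/\sqrt d$. Any vector $v$ with nonnegative coordinates has $v\cdot u\ge|v|/\sqrt d$, so no two atoms are ordered. □

## C PROOF OF THE ASYMPTOTIC LAW

We replace the budget $k$ by a price on atoms. For $h>0$, a finite measure $\mu$ and a continuous $w:B\to[\frac12,2]$, put
$$J_h(\mu,w)=\inf_S\Big\{h^{-2}E(\mu,S)+h^m\sum_{p\in S}w(p)\Big\}.$$
This is monotone in $\mu$. Taking unions of dictionaries shows that it is also subadditive in $\mu$.

### C.1 The Visible Part

Let $F_t$ be the compact set of $p\in F$ such that $\operatorname{dist}(p+tn,F)=t$ for some unit vector $n$. A request of residual at least $t$ has its anchor in $F_t$, and $F^{\rm vis}=\bigcup_{j\ge1}F_{1/j}$.

**Lemma 2 (Visible points lie on graphs).** *The set $F_t$ is covered by $O(\mathcal N(F,t))$ graphs of $O(1)$-Lipschitz functions over closed $m$-discs of radius $t/10$. Up to an $\mathcal H^m$-null set, $F^{\rm vis}$ is a disjoint union of compact sets $Z_1,Z_2,\dots$, each contained in the graph of a $C^2$ function on $\mathbb R^m$ in suitable orthonormal coordinates.*

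*Proof.* Cover $F$ by $O(\mathcal N(F,t))$ balls $U$ of radius $t/10$. Cover the unit sphere by $O(1)$ caps $|n-u|\le\frac1{10}$. Fix $U$ and $u$, and regard $u$ as vertical.

Consider all open balls of radius $t$ that miss $F$ and have center $p+tn$, with $p\in F\cap U$ and $n$ in the cap. Over the projection of $U$, their lower hemispheres are graphs with gradient $O(1)$ and Hessian $O(1/t)$. Each lies on or above $F\cap U$ and passes through its own $p$. Their infimum is therefore Lipschitz, is a concave function plus a quadratic, and has all these points $p$ on its graph.

A Lipschitz concave function on a disc agrees with a $C^2$ function outside a set of arbitrarily small measure [13]. This and inner regularity give the second statement. □

### C.2 Requests That Can Be Neglected

**Lemma 3 (Tail bound).** *Every finite measure $\mu$ on $B$ satisfies $\limsup_{h\to0}J_h(\mu,w)\lesssim\Psi(\mu)$.*

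*Proof.* Assume $0<\Psi(\mu)<\infty$. Requests of scale $s$ have anchors in $Z=F_{s/2}$. Lemma 2 gives $a_Z(\delta)\lesssim a_F(s)$ for $\delta\le s$. By Theorem 3, $O(\delta^{-m}a_F(s))$ atoms then serve all these requests with regret $O(\delta^2)$.

Write $\mu_s=\mu\{r(q)\le s\}$, and let $\psi_s$ be the term of (2) at scale $s$. Put $\delta_s=h(a_F(s)/\mu_s)^{1/(m+2)}$, which is infinite if $\mu_s=0$. When it is finite,
$$h^{-2}\mu_s\delta_s^2=h^m\delta_s^{-m}a_F(s)=\psi_s .$$
If $\delta_s\le s$, the requests of scale $s$ therefore cost $O(\psi_s)$, and also $\psi_s\ge h^m\mathcal N(F,s)$. Since $\sum\psi_s<\infty$, there is a largest scale $s_*$ with $\delta_{s_*}>s_*$. For small $h$ we have $s_*<2$.

It remains to serve residuals at most $s_*$. Take one atom from each ball of a minimal $2s_*$-cover of $F$. Their price is $O(\psi_{2s_*})$. The regret is $O(s_*^2)$, which contributes $O(\psi_{s_*})$. □

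By dominated convergence,
$$\Psi(\mu)<\infty,\quad\mu_j\le\mu,\quad\mu_j(B)\to0\quad\Longrightarrow\quad\Psi(\mu_j)\to0.\tag{11}$$

**Lemma 4 (Singular anchors).** *If $\Psi(\mu)<\infty$ and $\mu$ is carried by requests outside $F$ whose anchors lie in an $\mathcal H^m$-null set, then $J_h(\mu,w)\to0$.*

*Proof.* By Lemma 3, (11) and subadditivity, we may discard arbitrarily small mass. So assume that all residuals are at least some $t>0$, and that all anchors lie in a compact null set $Z\subset F_t$.

By Lemma 2, $Z$ is a finite union of Lipschitz graphs over compact Lebesgue-null sets. The volumes of the $\delta$-neighborhoods of those sets tend to zero, so $a_Z(\delta)\to0$. Only finitely many scales occur. Theorem 3 thus gives regret $O(\delta^2)$ with $o(\delta^{-m})$ atoms. Taking $\delta=\theta h$ shows that $\limsup J_h\lesssim\theta^2$ for every $\theta>0$. □

### C.3 The Flat Problem

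Let $\nu$ be a finite measure on pairs $(x,A)$, where $x\in\mathbb R^m$ and $A$ is a positive definite form. Define
$$J^\flat_h(\nu)=\inf_{S\subset\mathbb R^m}\Big\{h^{-2}\int\min_{a\in S}A(x-a)\,d\nu+h^m|S|\Big\}.$$
This too is monotone and subadditive. Put $c_m=\min_{u>0}(u^{-2/m}+u)$. Optimizing over $h$ for each fixed $S$ gives
$$j(\pi):=\inf_{h>0}J_h^\flat\big(dx|_{[0,1]^m}\otimes\pi\big)=c_mQ(\pi)^\gamma.\tag{12}$$

**Lemma 5 (Zador law for mixtures of forms).** *Let $\nu=\pi_x(dA)\,dx$, where $x$ ranges over a bounded set and $A$ over a compact set of positive definite forms. Then*
$$\lim_{h\to0}J^\flat_h(\nu)=\int j(\pi_x)\,dx .$$
*On measures carried by a fixed bounded set of forms, $j$ is continuous in total variation. If $L$ is an invertible linear map and $L^*\pi$ is the image of $\pi$ under $A\mapsto A\circ L$, then*
$$j\big(|\det L|\,L^*\pi\big)=|\det L|\,j(\pi).\tag{13}$$

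*Proof.* Constants here may depend on the bounds for $x$ and $A$.

*One cube.* For a cube $C$, scaling gives $J^\flat_h(dx|_C\otimes\pi)\ge|C|j(\pi)$. Conversely, choose $h_0$ that nearly attains (12), cover $C$ by a grid of cubes of side $h/h_0$, and use subadditivity. Hence $J^\flat_h(dx|_C\otimes\pi)\to|C|j(\pi)$.

*Continuity.* A measure of mass $\tau$ has $J_h^\flat\lesssim\tau^\gamma+h^m$, as a grid of mesh $h\tau^{-1/(m+2)}$ shows. Therefore
$$|J_h^\flat(\nu)-J_h^\flat(\nu')|\lesssim\|\nu-\nu'\|^\gamma+h^m,\qquad|j(\pi)-j(\pi')|\lesssim\|\pi-\pi'\|^\gamma.\tag{14}$$
These estimates use only an upper bound on the forms.

*Reduction to step functions.* Round the forms to finitely many values with relative error $\theta$. This changes $J_h^\flat$ and $j$ by factors $1+O(\theta)$. Now $x\mapsto\pi_x$ takes values in a finite-dimensional space, so it can be approximated in $L^1$ by step functions. By (14) and Hölder's inequality, it suffices to treat $\nu=\sum_C dx|_C\otimes\pi_C$ for finitely many disjoint open cubes $C$. The upper bound then follows from subadditivity.

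*Lower bound.* Given $S$, let $S_C$ consist of $S\cap C$ and an $h^{1+1/m}$-net of $\partial C$ with $o(h^{-m})$ points. If $x\in C$ and $a\notin C$, the segment between them meets $\partial C$ at a point $y$ with $A(x-y)\le A(x-a)$. Hence, for $x\in C$,
$$\min_{a\in S_C}A(x-a)\le(1+\theta)\min_{a\in S}A(x-a)+O(\theta^{-1}h^{2+2/m}).$$
Summing over the cubes gives $\sum_C|C|j(\pi_C)\le(1+\theta)J_h^\flat(\nu)+o(1)$.

*Linear maps.* The measures $dx|_{LC}\otimes\pi$ and $dx|_C\otimes|\det L|L^*\pi$ have the same $J_h^\flat$. Applying the limit formula to both proves (13) when $\pi$ is carried by a compact set of positive definite forms. The general case follows from (14). □

### C.4 The Local Form of the Regret

Fix a piece $Z_i=\{(x,g(x)):x\in Y\}$ from Lemma 2, with $n$ pointing upward. Let $L_x$ be the differential of $x\mapsto(x,g(x))$. For rational $t$, put
$$Y^t=\{x\in Y:t\in R_{(x,g(x))}\},$$
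so that $Y^0=Y$. Call $(x,g(x))\in Z_i$ *good* if $x$ is a Lebesgue density point of every $Y^t$ that contains it. Almost every point is good. We use repeatedly that, at a density point $x$ of a set, the distance from $x'$ to the set is $o(|x'-x|)$.

For $a\in\mathbb R^m$, let $\hat a=(a',g(a'))\in Z_i$, where $a'$ is the lexicographically first nearest point of $Y$ to $a$.

Call a request $q\notin F$ *regular* if its anchor $p$ is good and, for some $c_q>0$,
$$e(q,p')\ge c_q|p'-p|^2\qquad(p'\in F).\tag{15}$$

**Lemma 6 (Quadratic regret).** *Condition (15) holds for Lebesgue-almost every $q$. A regular request with anchor $p=(x,g(x))$ has the form $q=p+rn(p)$, and*
$$A_q(v)=\big\langle(I-r\,\mathrm{II}_p)L_xv,\ L_xv\big\rangle$$
*is positive definite. Moreover,*
$$e(q,\hat a)\le(1+o(1))A_q(a-x)\qquad\text{as }a\to x,\tag{16}$$
$$e(q,p')\ge(1-o(1))A_q(x'-x)\qquad\text{as }p'=(x',y')\to p\text{ in }F.\tag{17}$$

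*Proof.* The function $f(q)=\max_{p\in F}(q\cdot p-|p|^2/2)$ is convex and Lipschitz. By Alexandrov's theorem [18], it has a second-order expansion at almost every $q$. At such a point the anchor is $p=\nabla f(q)$, and for some $C$,
$$f(q+v)\le f(q)+p\cdot v+C|v|^2\qquad\text{for all }v.$$
On the other hand, $f(q+v)\ge f(q)-\frac12e(q,p')+p'\cdot v$ for every $p'\in F$. Taking $v=(p'-p)/(2C)$ proves (15).

Now let $q$ be regular. The $C^2$ function $\chi(x')=|q-(x',g(x'))|^2-r(q)^2$ is nonnegative on $Y$ and vanishes at the density point $x$. Its gradient at $x$ is therefore zero. So $q=p+rn(p)$, and
$$\chi(x')=A_q(x'-x)+o(|x'-x|^2).$$
Density and (15) make $A_q$ positive definite. Since $|a'-a|=o(|a-x|)$, we obtain (16).

For (17), assume $r>0$; the other case is symmetric. Write $\zeta=y'-g(x')$, and let $q_d$ be the last coordinate of $q$. Then
$$e(q,p')=\chi(x')-2\zeta\,(q_d-g(x'))+\zeta^2,$$
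and $q_d-g(x')>0$ near $x$. This settles the case $\zeta\le0$.

Suppose $\zeta>0$. Fix a rational $t\in(0,r)$. Choose $p''=(x'',g(x''))$ with $x''\in Y^t$ and $|x''-x'|=o(|x'-x|)$. The open ball of radius $t$ about $p''+tn(p'')$ misses $F$, so
$$n(p'')\cdot(p'-p'')\le|p'-p''|^2/(2t).$$
With constants depending on $g$ and $t$, this gives $c\zeta\le C|x'-x''|^2+\zeta^2/t$. Since $\zeta\to0$, it follows that $\zeta=o(|x'-x|^2)$. This proves (17). □

The argument with $\chi$ also shows that $I-r\,\mathrm{II}_p$ is positive semidefinite for all good $p$ and all $r\in R_p$. It is singular for only finitely many $r$.

On each hypersurface, the map $(p,r)\mapsto p+rn(p)$ is $C^1$, with Jacobian $|\det(I-r\,\mathrm{II}_p)|$. Almost every request has a unique nearest point. The area formula [18] therefore shows that, on the regular requests,
$$d\mu=\rho\big(p+rn(p)\big)\det(I-r\,\mathrm{II}_p)\,\mathbf 1_{R_p}(r)\,dr\,d\mathcal H^m(p).\tag{18}$$
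It also shows that the pairs $(p,r)$ which do not give a regular request anchored at $p$ are null for the right side.

### C.5 The Limit

**Proposition 1 (Priced form of the law).** *Let $\mu$ have a density, and put*
$$\mathcal J(w)=\int_{F^{\rm vis}} w(p)^{1-\gamma}j(\pi_p)\,d\mathcal H^m(p).$$
*Then $\liminf_{h\to0}J_h(\mu,w)\ge\mathcal J(w)$. Under (2), $J_h(\mu,w)\to\mathcal J(w)<\infty$.*

*Proof.* Fix $\theta\in(0,1)$. Subdivide the pieces into smaller compact pieces, losing a null set, so that $w_i\le w\le(1+\theta)w_i$ near $Z_i$ for constants $w_i$.

For an integer $\Lambda\ge1$, let $G_\Lambda$ be the set of regular requests anchored in $Z_1\cup\dots\cup Z_\Lambda$ such that:

- (a) $\Lambda^{-1}|v|^2\le A_q(v)\le\Lambda|v|^2$ for all $v$;
- (b) (15) holds with $c_q=1/\Lambda$;
- (c) (16) holds with factor $1+\theta$ whenever $|a-x|\le1/\Lambda$;
- (d) (17) holds with factor $1-\theta$ whenever $|p'-p|\le1/\Lambda$.

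These sets are Lebesgue measurable, since their complements are projections of Borel sets. By Lemma 6 they increase to the set of all regular requests.

Let $\nu_i$ be the image under $q\mapsto(x,A_q)$ of the part of $\mu|_{G_\Lambda}$ anchored in $Z_i$. Define $\pi_p^\Lambda$ like $\pi_p$, using only requests in $G_\Lambda$. By (18), Lemma 5 and (13),
$$\Phi_h:=\sum_{i\le\Lambda}w_iJ_h^\flat(\nu_i/w_i)\ \longrightarrow\ \sum_{i\le\Lambda}w_i^{1-\gamma}\int_{Z_i}j(\pi_p^\Lambda)\,d\mathcal H^m .\tag{19}$$
As $\Lambda\to\infty$, we have $\pi_p^\Lambda\uparrow\pi_p$ for almost every $p$. By continuity of $j$ and monotone convergence, the right side of (19) increases to a value between $\mathcal J(w)/(1+\theta)$ and $\mathcal J(w)$.

*Lower bound.* Fix $\Lambda$. Choose $t\le1/\Lambda$ so that the closed $t$-neighborhoods $U_i$ of $Z_1,\dots,Z_\Lambda$ are disjoint, with $w\ge w_i$ on $U_i\cap B$. Given $S$, let $S_i\subset\mathbb R^m$ be the projection of $S\cap U_i$ together with a finite grid independent of $h$. Take the grid fine enough that $\min_{a\in S_i}A_q(a-x)\le t^2/\Lambda$ for every $q\in G_\Lambda$ anchored in $Z_i$.

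If the best atom for such a $q$ is within $t$ of its anchor, apply (d). Otherwise apply (b). In both cases,
$$e(q,S)\ge(1-\theta)\min_{a\in S_i}A_q(a-x).$$
Thus $J_h(\mu,w)\ge(1-\theta)\Phi_h-o(1)$. Let $h\to0$, then $\Lambda\to\infty$, then $\theta\to0$.

*Upper bound.* Take nearly optimal sets for the flat problems in (19). Add to each a fixed finite $\Lambda^{-2}$-net of its set $Y$. By (a), the best center for $q\in G_\Lambda$ is now within $1/\Lambda$ of $x$. Replace each center $a$ by the atom $\hat a$. By (c),
$$J_h(\mu|_{G_\Lambda},w)\le(1+\theta)\Phi_h+o(1).$$

Condition (2) forces $\mu(F)=0$, since otherwise $F$ has positive volume and the terms of (2) are unbounded. So, up to a $\mu$-null set, the requests that are not regular lie outside $F$ and have anchors in an $\mathcal H^m$-null set. They contribute $o(1)$ by Lemma 4. By Lemma 3 and (11), the limiting contribution of the regular requests outside $G_\Lambda$ tends to zero as $\Lambda\to\infty$. Subadditivity gives $\limsup J_h(\mu,w)\le(1+\theta)\mathcal J(w)$. Finiteness follows from the lower bound and Lemma 3. □

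*Proof of Theorem 1.* By (12), $\mathcal J(1)=c_m\mathcal I$. Let $\ell=\liminf k^{2/m}E_k$. Fix $u>0$ and choose $h$ with $h^mk=u$. Proposition 1 gives $u^{-2/m}\ell+u\ge c_m\mathcal I$. Taking the infimum over $u$ yields $\ell^\gamma\ge\mathcal I$.

Now assume (2). Consider any dictionaries $S_h$, along a sequence $h\to0$, with
$$h^{-2}E(\mu,S_h)+h^m|S_h|\le c_m\mathcal I+o(1).\tag{20}$$
For continuous $\varphi$ and small $|t|$, Proposition 1 with $w=1+t\varphi$ gives
$$t\,h^m\sum_{p\in S_h}\varphi(p)\ge\mathcal J(1+t\varphi)-\mathcal J(1)-o(1).$$
Divide by $t$, let $h\to0$, and then let $t\to0$ from each side. We obtain
$$h^m\sum_{p\in S_h}\varphi(p)\ \longrightarrow\ (1-\gamma)c_m\int\varphi(p)\,Q(\pi_p)^\gamma\,d\mathcal H^m(p).\tag{21}$$
In particular, $h^m|S_h|\to u_*:=(1-\gamma)c_m\mathcal I$, and so $h^{-2}E(\mu,S_h)\to\gamma c_m\mathcal I$. The minimizer $u_0$ of $u^{-2/m}+u$ satisfies $u_0=(1-\gamma)c_m$ and $u_0^{-2/m}=\gamma c_m$. Hence
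$$u_*^{2/m}\,\gamma c_m\mathcal I=\mathcal I^{1/\gamma}.$$

Dictionaries satisfying (20) exist by Proposition 1. Given $k$, choose $h$ with $h^mk=u_*+\theta$. Then $|S_h|\le k$ for large $k$, so
$$\limsup_k k^{2/m}E_k\le(u_*+\theta)^{2/m}\gamma c_m\mathcal I.$$
Letting $\theta\to0$ proves (i). The dictionaries in (ii) satisfy (20) with $h^mk=u_*$, and (21) is then the stated weak convergence. □

*Proof of Theorem 2.* Note that $m+\gamma=d-\frac2{d+1}$. A bounded density gives $\mu\{r(q)\le s\}\lesssim\|\rho\|_\infty s^d\mathcal N(F,s)$. The term of (2) at scale $s$ is then at most a constant times $s^{m+\gamma}\mathcal N(F,s)$. This is summable when the upper box dimension is less than $m+\gamma$.

For the example, take $c=1/(2\sqrt d)$ and the stack of plates
$$F=[0,c]^m\times\big(\{0\}\cup\{c\,i^{-2/m}:i\ge1\}\big).$$
The gaps have order $i^{-1-2/m}=i^{-1/\gamma}$, so $\mathcal N(F,t)\asymp t^{-m-\gamma}$. On the $i$th plate, $\mathrm{II}_p=0$, and $\pi_p$ is a point mass of weight $\gtrsim i^{-1/\gamma}$ at the identity form.

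A unit point mass at the identity has $Q>0$, because $k$ balls of radius $c'k^{-1/m}$ cover at most half the unit cube when $c'$ is small. Therefore $\mathcal I\gtrsim\sum_i1/i=\infty$. The first assertion of Theorem 1 gives $k^{2/m}E_k\to\infty$. □
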